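# Optimal PAC Bounds for Formally Verified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC bound certifies a trained model by adding a margin to its error on an evaluating sample. Walker and Lomuscio proposed reducing this margin when formal verification shows that the loss vanishes on a region of known probability mass.

We determine the smallest valid margin for bounded losses, for every sample size, every verified mass and every failure probability $\delta\le e^{-2}$. It is an explicit maximum over Clopper–Pearson limits. It is at most the margin of Walker and Lomuscio wherever theirs is valid, and we show that theirs is not always valid. Even without a verified region, the result gives an exact form of Hoeffding's inequality for identically distributed variables and removes the factor $e$ from Bentkus's bound. The proof combines the Vlassis–Thomas theorem with the solution of two extremal problems for weighted sums of exponential variables.

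## 1 Introduction

Before a neural network is used in a safety-critical system, its error on unseen data has to be bounded from finitely many tests. The usual certificate states that, with probability at least $1-\delta$,

$$\text{true error}\le\text{evaluated error}+\text{margin}.$$

The margin is fixed before the tests are run, so it also tells the user how many tests are needed. Any slack in it is paid for in labelled data.

Formal verification supplies a second kind of evidence, by proving that the network makes no error on a whole region. Walker and Lomuscio [1] asked how far this evidence reduces the margin. Their main theorem proposes a margin that depends on the sample size, on $\delta$ and on the mass of the region.

In this paper we answer their question exactly. Theorem 3 gives the optimal margin, and Theorem 5 gives the optimal confidence for a prescribed margin. In both cases the worst bounded loss takes only its two extreme values. Theorem 4 shows that the Clopper–Pearson bound holds for every bounded loss once the total loss is rounded up. Theorem 6 gives the further gain available from counting the test points outside the verified region.

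We discuss earlier work next. Section 2 fixes notation and states the results on which we build. Section 3 proves and evaluates the bounds, and Section 4 lists what remains open. The extremal problems are solved in the appendix.

### 1.1 Related Work

For the $0$-$1$ loss, the Clopper–Pearson limit [2] gives the standard test set bound [3]. For general bounded losses, Hoeffding's inequality [4] was sharpened by Bentkus [5], whose bound at integer thresholds is $e$ times a binomial tail. That bound is widely used in risk control [6]. Bounds based on Gaussian approximation [7] have the right leading term but carry a remainder. Meester [8] studied the exact extremal problem for identically distributed variables in $[0,1]$ with given mean, and solved it for two variables.

Vlassis and Thomas [9] recently proved Gaffke's conjecture [10] that a certain statistic is a valid p-value for the mean. This theorem is our main external input. It validates the confidence bound of Learned-Miller and Thomas [11], which is asymptotically efficient [12]. That bound depends on all the individual losses and can be smaller than ours on a particular sample. Our subject, as in [1], is what can be guaranteed from the evaluated error and a margin fixed in advance.

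The idea of deriving a tail inequality by maximising Gaffke's statistic over the tail event comes from the proofs of Feige's conjecture by Fu et al. [13] and by Nie and Wei [14]. Sharp inequalities for nonnegative variables were then obtained by Ling [15] and by Chi, Sun and Wang [16]. These results impose no upper bound on the summands. For variables in $[0,1]$ they settle thresholds for the sum up to $1$, whereas we need thresholds up to the sample size.

To solve the extremal problems we perturb coefficients and compare with the mode of a density. This technique is due to Bock, Diaconis, Huffer and Perlman [17]; see also [18]. We also use a single-crossing argument of the kind found in [19].

We know of no earlier determination of the optimal margin for general sample sizes, with or without a verified region.

## 2 Preliminaries

### 2.1 PAC Bounds

Let $\mathcal D$ be an unknown distribution on $\mathcal Z=\mathcal X\times\mathcal Y$. A network with weights $\mathbf w$ incurs the loss $l_z(\mathbf w)\in[0,C]$ at $z\in\mathcal Z$. The weights are fixed independently of the evaluating sample $S=(z_1,\dots,z_m)\sim\mathcal D^m$. The true and evaluated errors are

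$$R=\mathbb E_{z\sim\mathcal D}\,l_z(\mathbf w),\qquad \hat R=\frac1m\sum_{i=1}^m l_{z_i}(\mathbf w).$$

Write

$$\beta_j(r)=\mathbb P(\mathrm{Bin}(m,r)\le j),\qquad b_k(\mu)=\mathbb P(\mathrm{Bin}(m,\mu)\ge k)=\beta_{m-k}(1-\mu).$$

For $0\le j<m$, the function $\beta_j$ decreases strictly from $1$ to $0$. The Clopper–Pearson limit $u_j=u_j(m,\delta)$ is the solution of $\beta_j(u_j)=\delta$. In particular $u_0=1-\delta^{1/m}$. We set $u_m=1$.

The following classical bounds are used only for comparison.

**Theorem 1 ([4, 5]).** *For $s>0$ and integers $0\le j\le m$,*

$$\mathbb P(R\ge\hat R+Cs)\le e^{-2ms^2},\qquad \mathbb P(\hat R\le Cj/m)\le e\,\beta_j(R/C).$$

Let $E_0,\dots,E_m$ be independent standard exponential variables. For $a\in\mathbb R^{m+1}$, $x\in[0,\infty)^m$ and $\mu\ge0$, define

$$F(a)=\mathbb P\Big(\sum_{n=0}^m a_nE_n\le0\Big),\qquad G(x,\mu)=F(-\mu,x_1-\mu,\dots,x_m-\mu).$$

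The function $G$ is Gaffke's statistic.

**Theorem 2 ([9]; see also [12, Theorem 2.1]).** *Let $\mu>0$, and let $X_1,\dots,X_m$ be independent and nonnegative with $\mathbb EX_i\le\mu$. Then $\mathbb P(G(X,\mu)\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

The statistic is nonincreasing in each $x_i$, and a vector with sum at least $y>0$ can be scaled down to have sum $y$. Hence, if the variables in Theorem 2 take values in $[0,1]$ and $0<y\le m$, then

$$\mathbb P\Big(\sum_iX_i\ge y\Big)\le\sup\Big\{G(x,\mu):x\in[0,1]^m,\ \sum_ix_i=y\Big\}.\tag{1}$$

For $1\le k\le m$, the ratio $(E_1+\dots+E_k)/(E_0+\dots+E_m)$ is distributed as the $k$-th smallest of $m$ independent uniform variables. Therefore, for $\mu\in[0,1]$,

$$G(x,\mu)=b_k(\mu)\quad\text{when $x$ has $k$ ones and $m-k$ zeros.}\tag{2}$$

### 2.2 Verification

A verifier such as that of [20] proves that a network returns a specified output throughout a set of inputs. As in [1], we model its result as a measurable region $\Delta\subseteq\mathcal Z$, chosen independently of $S$, on which the loss is zero. Its mass is $p_\Delta=\mathcal D(\Delta)$. The region may be empty.

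## 3 Optimal Conditioning of PAC Bounds on Verification Results

We first state the optimisation problem. We then find the best margin for a given confidence and the best confidence for a given margin. Finally we compare these with earlier bounds.

### 3.1 Problem Formalisation

Fix $p\in[0,1]$. A *$p$-verified instance* consists of a distribution, a network, a loss with values in $[0,C]$, and a zero-loss region with $p_\Delta\ge p$. Every such instance has $R\le C(1-p)$. A margin $s\ge0$ is *valid* for $(m,p,\delta)$ if every $p$-verified instance satisfies

$$\mathbb P(R\le\hat R+Cs)\ge1-\delta.$$

Our lower bounds use the *binary instance* with parameter $r\in[0,1-p]$. Here $p_\Delta=p$, and the loss is $C$ on a set of mass $r$ outside $\Delta$ and zero elsewhere. Thus $R=Cr$ and $m\hat R/C\sim\mathrm{Bin}(m,r)$. A constant classifier on uniform features, with $C$ times the $0$-$1$ loss, realises this instance.

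The margin $B=B(m,p,\delta)$ in [1, Theorem 2] is the positive solution of

$$p\,e^{-4B^2}+(1-p)\,e^{-2B^2}=\delta^{1/m}.\tag{3}$$

It is not always valid. Take any $m$, with $p=1/2$ and $\delta=0.49^m$. Since $(e^{-1}+e^{-1/2})/2<0.49$, we have $B<1/2$. In the binary instance with $r=1/2$, the bound then fails whenever $\hat R=0$. This has probability $2^{-m}>\delta$.

The difficulty in the proof in [1] is that the points in $\Delta$ are dropped from the centred sum $\sum_i(R-l_{z_i}(\mathbf w))$, although each contributes $R$ to it. We therefore look for the smallest margin that is valid.

### 3.2 Optimal Bound Tightness

**Theorem 3.** *Let $m\ge1$, $p\in[0,1]$ and $0<\delta\le e^{-2}$. Every $p$-verified instance satisfies*

$$\mathbb P\big(R\le\hat R+C\,B^*(m,p,\delta)\big)\ge1-\delta,$$

*where*

$$B^*(m,p,\delta)=\max_{0\le j<m}\Big(\min\{u_j(m,\delta),\,1-p\}-\frac jm\Big).$$

*No smaller margin is valid.*

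*Proof.* We use Theorem 5, whose proof in Section 3.3 does not depend on this subsection.

Let $s>B^*$. We show that $\mathbb P(R\ge\hat R+Cs)\le\delta$, and validity follows on letting $s\downarrow B^*$. If $s>1-p$, the event is empty. Suppose that $s\le1-p$. The term $j=0$ in $B^*$ then gives $s>u_0$, so

$$s>1-e^{-2/m}\ge\frac2m-\frac3{m(m+1)}=\frac{2m-1}{m(m+1)}.$$

The middle inequality is immediate for $m=1$. For $m\ge2$ it follows from $1-e^{-2/m}\ge2/m-2/m^2$. Thus Theorem 5 applies.

Let $j\ge0$ be an integer with $j/m+s\le1-p$. Then $j<m$ and $j/m+s>\min\{u_j,1-p\}$, which forces $j/m+s>u_j$. Hence $\beta_j(j/m+s)<\delta$ for every such $j$, and Theorem 5 gives the required bound.

Conversely, let $0\le s<B^*$. Choose $j$ and $r$ with $j/m+s<r<\min\{u_j,1-p\}$. The binary instance with parameter $r$ has $\mathbb P(R>\hat R+Cs)\ge\beta_j(r)>\delta$. ∎

Theorem 3 covers all confidence levels from $86.5\%$ upwards. By optimality, $B^*\le B$ whenever the margin (3) is valid, and the same holds for any other valid margin. At $p=0$ we obtain $\max_j(u_j-j/m)$, the exact replacement for Hoeffding's $\sqrt{\log(1/\delta)/(2m)}$. At $p=1$ we obtain zero, whereas (3) remains positive.

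The maximum over $j$ can be avoided if the margin may depend on $\hat R$.

**Theorem 4.** *Let $0<\delta\le e^{-2}$ and $J=\lceil m\hat R/C\rceil$. Every $p$-verified instance satisfies*

$$\mathbb P\big(R\le C\min\{u_J,1-p\}\big)\ge1-\delta.$$

*Conversely, suppose that $g:[0,1]\to[0,1]$ is nondecreasing and that $\mathbb P(R\le Cg(\hat R/C))\ge1-\delta$ for every $p$-verified instance. Then $g(j/m)\ge\min\{u_j,1-p\}$ for $j=0,\dots,m$.*

*Proof.* The bound fails only if $u_J<R/C$. Let $j$ be the largest index with $u_j<R/C$; if there is none, the bound never fails. Then $j<m$. Put

$$k=m-j,\qquad\mu=1-u_j,\qquad X_i=1-l_{z_i}(\mathbf w)/C.$$

We have $\mathbb EX_i<\mu$ and $b_k(\mu)=\delta$. Failure implies $J\le j$, that is, $\sum_iX_i\ge k$. We bound the probability of this event in three cases.

If $k=m$, it is $\mathbb P(X_1=1)^m\le\mu^m=\delta$.

If $2\le k<m$, Lemma 11 gives $\mu\le(k-1)/(m+1)$. By (1) and Lemma 9, the probability is at most $b_k(\mu)=\delta$.

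If $k=1$, then $\mu\le1/(m+1)$, because $b_1(1/(m+1))\ge1/2$. For such $\mu$, rescaling [13, Theorem 1.1] shows that independent nonnegative variables with means at most $\mu$ satisfy $\mathbb P(\sum_iX_i\ge1)\le1-(1-\mu)^m$. The right side is $\delta$.

For the converse, suppose that $g(j/m)<r<\min\{u_j,1-p\}$. In the binary instance with parameter $r$, the bound given by $g$ fails with probability at least $\beta_j(r)>\delta$. ∎

Bentkus's inequality gives this certificate with $u_J(m,\delta/e)$ in place of $u_J(m,\delta)$. Theorem 4 shows that the factor $e$ is unnecessary.

### 3.3 Optimal Bound Confidence

We now fix the margin and find the largest possible failure probability.

**Theorem 5.** *Let $m\ge1$, $p\in[0,1]$ and $s\ge\frac{2m-1}{m(m+1)}$. The maximum of $\mathbb P(R\ge\hat R+Cs)$ over all $p$-verified instances is*

$$Q(m,p,s)=\max\Big\{\beta_j\Big(\frac jm+s\Big):j\in\mathbb Z,\ 0\le j\le m(1-p-s)\Big\},$$

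*where an empty maximum is zero.*

*Proof.* If $s>1-p$, both quantities are zero, so assume $s\le1-p$. The binary instance with $r=j/m+s$ attains the $j$-th term of $Q$. It remains to prove the upper bound.

Put $X_i=1-l_{z_i}(\mathbf w)/C$, $\mu=\mathbb EX_i$ and $t=ms$. Then $X_i\in[0,1]$, $X_i=1$ when $z_i\in\Delta$, and $\mu\ge p$. The event in question is

$$\sum_iX_i\ge m\mu+t.\tag{4}$$

It has probability zero if $\mu=0$ or $\mu+s>1$, so we exclude these cases. If $m=1$, Markov's inequality bounds its probability by $\mu/(\mu+s)\le1-s=\beta_0(s)$.

Now let $m\ge2$. Set $k_0=\lceil mp+t\rceil\le m$ and $\mu_k=(k-t)/m$. Substituting $k=m-j$ gives

$$Q(m,p,s)=\max_{k_0\le k\le m}b_k(\mu_k).$$

If $\mu\ge\mu_{k_0}$, then (1) and Lemma 10 bound the probability of (4) by $Q$.

In the remaining case $p\le\mu<\mu_{k_0}$, we use the verified region to move the threshold up to $k_0$. Define

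$$\theta_0=mp+t-(k_0-1),\qquad\theta=m\mu+t-(k_0-1).$$

Then $0<\theta_0\le\theta<1$. Let $X_i'=\min\{1,X_i/\theta\}$.

First, (4) implies $\sum_iX_i'\ge k_0$. To see this, let $N$ be the number of indices with $X_i\ge\theta$. The claim is clear if $N\ge k_0$. Otherwise the remaining $X_i$ sum to at least $k_0-1-N+\theta$, and so

$$\sum_iX_i'\ge N+\frac{k_0-1-N}{\theta}+1\ge k_0.$$

Second, $X_i'=X_i=1$ on $\Delta$ and $X_i'\le X_i/\theta$ elsewhere. Therefore

$$\mathbb EX_i'\le p_\Delta+\frac{\mu-p_\Delta}\theta\le p+\frac{\mu-p}\theta=p+\frac{1-\theta_0/\theta}m\le p+\frac{1-\theta_0}m=\mu_{k_0}.$$

Apply (1) to the $X_i'$, with mean bound $\mu_{k_0}>0$ and threshold $k_0=m\mu_{k_0}+t$. Lemma 10 again bounds the result by $Q$. ∎

The hypothesis holds for every $s\ge2/m$. With $p=0$, the theorem gives the exact worst-case probability of a one-sided deviation $s$ for the mean of $m$ independent, identically distributed variables in $[0,1]$. Verification removes the terms whose error rate $j/m+s$ exceeds $1-p$, and has no other effect on the worst case.

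More can be gained by recording which test points lie in $\Delta$. The next result combines Theorem 3 with the standard device of post-stratification.

**Theorem 6.** *Let $0<\delta\le e^{-2}$, and let $K$ be the number of evaluating points outside $\Delta$. For every $p$-verified instance and every $k\ge1$ with $\mathbb P(K=k)>0$,*

$$\mathbb P\Big(R\le(1-p)\Big(\frac mk\hat R+C\,B^*(k,0,\delta)\Big)\ \Big|\ K=k\Big)\ge1-\delta.$$

*If $0<p<1$, the constant $B^*(k,0,\delta)$ cannot be reduced for any $1\le k\le m$.*

*Proof.* Condition on which $k$ points lie outside $\Delta$. These points are independent with law $\mathcal D(\cdot\mid\Delta^c)$. Their average loss is $m\hat R/k$, and their expected loss is $R'=R/(1-p_\Delta)$. Apply Theorem 3 to them with an empty verified region, and use $R\le(1-p)R'$.

In the binary instances $R=(1-p)R'$, and $R'/C$ takes every value in $[0,1]$. The lower bound in the proof of Theorem 3 therefore applies conditionally. ∎

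Using $R\le C(1-p)$ when $K=0$ turns this into an unconditional certificate with confidence $1-\delta$.

### 3.4 Evaluation of Results

Let $\Phi$ be the standard normal distribution function, and let $z_\delta=\Phi^{-1}(1-\delta)$. Put

$$\sigma_p=\max_{0\le r\le1-p}\sqrt{r(1-r)}=\begin{cases}1/2,&p\le1/2,\\ \sqrt{p(1-p)},&p>1/2.\end{cases}$$

**Corollary 7.** *For fixed $p<1$ and $0<\delta\le e^{-2}$, we have $\sqrt m\,B^*(m,p,\delta)\to\sigma_pz_\delta$ as $m\to\infty$.*

*Proof.* Let $s=c/\sqrt m$ with $c>0$. The terms of $Q(m,p,s)$ are $\mathbb P(\mathrm{Bin}(m,r)-mr\le-c\sqrt m)$, where $r$ runs over a grid that becomes dense in $[0,1-p]$. Fix $\rho>0$. Terms with $r(1-r)\le\rho$ are at most $\rho/c^2$, by Chebyshev's inequality. The others equal $\Phi(-c/\sqrt{r(1-r)})+o(1)$ uniformly, by the Berry–Esseen theorem. Taking $\rho$ small gives $Q\to\Phi(-c/\sigma_p)$.

By Theorems 3 and 5, for large $m$ we have $B^*\le s$ if $c>\sigma_pz_\delta$, and $B^*\ge s$ if $c<\sigma_pz_\delta$. ∎

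The same calculation with Bentkus's inequality gives $\sigma_pz_{\delta/e}$. Expanding (3) gives

$$\sqrt m\,B\to\sqrt{\frac{\log(1/\delta)}{2(1+p)}}.\tag{5}$$

In Theorem 6 with $p=p_\Delta<1$, the estimate $(1-p)m\hat R/K$ is unbiased for $R$ given $K\ge1$. Since $K/m\to1-p$, the margin added to this estimate satisfies

$$\sqrt m\,(1-p)B^*(K,0,\delta)\to\tfrac12\sqrt{1-p}\;z_\delta\quad\text{almost surely.}\tag{6}$$

*Table 1: Limit of $\sqrt m$ times the margin, for $p=p_\Delta=0.1$.*

| Bound | $\delta=0.05$ | $\delta=0.01$ | $\delta=0.001$ |
|---|---|---|---|
| Hoeffding [4] | 1.22 | 1.52 | 1.86 |
| Walker–Lomuscio [1], as stated | 1.17 | 1.45 | 1.77 |
| Bentkus [5] | 1.04 | 1.34 | 1.69 |
| Theorem 3 | 0.82 | 1.16 | 1.55 |
| Theorem 6 | 0.78 | 1.10 | 1.47 |

At $\delta=0.05$, Theorem 3 asymptotically reaches a given margin with $55\%$ fewer test points than Hoeffding's bound, and $38\%$ fewer than Bentkus's.

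Corollary 7 also shows a limit to what verification can do. A region of mass at most $1/2$ does not change the leading term of the best fixed margin around $\hat R$. Since $z_\delta^2\sim2\log(1/\delta)$ as $\delta\to0$, comparison with (5) shows that (3) is invalid for every $0<p\le1/2$, once $\delta$ is small and $m$ is large.

The gain sought in [1] is recovered by using $K$. The limit (6) decreases strictly with $p$. It lies below (5) for every $p<1$, because $z_\delta^2<2\log(1/\delta)$ and $(1-p)(1+p)\le1$.

## 4 Conclusion

We have found the smallest margin that certifies a bounded loss in the presence of a verified region, together with the exact worst-case failure probability. Binary losses are extremal for both. Verification improves the leading term of a fixed margin only when more than half of the mass is verified. A region of any positive mass helps once the estimate is reweighted by the number of test points outside it.

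### 4.1 Future Work

We have not determined the optimal margin for $\delta>e^{-2}$, and we do not claim that this threshold is best possible. Theorem 4 is optimal when $m\hat R/C$ is an integer, but the best certificate between integers remains open. Our proofs also use a common bound on the means of the summands, so test points drawn from different distributions would need a further argument.

## References

[1] T. Walker and A. Lomuscio. Tightening the evaluation of PAC bounds using formal verification results. arXiv:2407.20122, 2024.

[2] C. J. Clopper and E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* 26, 1934.

[3] J. Langford. Tutorial on practical prediction theory for classification. *J. Mach. Learn. Res.* 6, 2005.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

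[5] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.* 32, 2004.

[6] S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. I. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM* 68, 2021.

[7] M. Austern and L. Mackey. Efficient concentration with Gaussian approximation. Preprint, 2022.

[8] L. E. Meester. Extremal distributions for tail probabilities of sums of iid random variables on [0,1]. arXiv:0808.1669, 2008.

[9] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.

[10] N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14, 2005.

[11] E. Learned-Miller and P. S. Thomas. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208, 2019.

[12] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

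[13] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.

[14] Z. Nie and J. Wei. On Feige's conjecture. arXiv:2607.24528, 2026.

[15] Z. Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.

[16] C. Chi, S. Sun and Y. Wang. A proof of the Erdős matching conjecture for large matchings via sharp tail probability for sums of i.i.d. nonnegative random variables. arXiv:2610.16203, 2026.

[17] M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman. Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15, 1987.

[18] F. Roosta-Khorasani and G. J. Székely. Schur properties of convolutions of gamma random variables. *Metrika* 78, 2015.

[19] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[20] G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

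[21] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 1956.

## 5 Appendix

### 5.1 Estimating the Verified Mass

Our bounds need only a lower bound on $p_\Delta$. Following [1], let $p_L$ be a lower confidence limit computed from an independent sample, with $\mathbb P(p_L\le p_\Delta)\ge1-\alpha$. Conditioning on that sample shows that the certificates of Theorems 3, 4 and 6, evaluated at $p=p_L$, each hold with probability at least $(1-\alpha)(1-\delta)$.

### 5.2 Supporting Lemmas

Write $T_a=\sum_na_nE_n$. Sums over $n$ run from $0$ to $m$. The function $F(a)=\mathbb P(T_a\le0)$ is symmetric in the coordinates of $a$. It is continuous at every $a\ne0$, because $T_a$ then has no atom.

Let $\mathcal A\subset\mathbb R^{m+1}$ be the open set of vectors with at least two positive coordinates and at least one negative coordinate. Let $E,E'$ be two further independent standard exponential variables. For $a\in\mathcal A$ and $c,d\in\mathbb R$, define

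- $\varphi_a(c)$ to be the density of $T_a+cE$ at zero;
- $\psi_a(c,d)$ to be the derivative at zero of the density of $T_a+cE+dE'$.

We omit the subscript when $a$ is fixed.

**Lemma 8.** *The functions $\varphi$ and $\psi$ are well defined and jointly continuous in all their arguments, including $a\in\mathcal A$. Moreover $\varphi>0$, $\psi(c,d)=\psi(d,c)$, and the following hold.*

*(i) $\partial F/\partial a_n=-\varphi(a_n)$.*

*(ii) $\varphi(c)-\varphi(d)=(d-c)\,\psi(c,d)$.*

*(iii) $\varphi(c)=c\,\psi(c,c)+\sum_na_n\psi(c,a_n)$.*

*(iv) $\sum_na_n\varphi(a_n)=0$ and $\sum_n\varphi(a_n)=m\,\varphi(0)$.*

*(v) If $\psi(c,d)\ge0$ and $d'>d$, then $\psi(c,d')>0$. The same holds in the first argument.*

*Proof.* The characteristic function of $T_a+cE$ is

$$\chi_c(\xi)=\frac1{1-\mathrm ic\xi}\prod_n\frac1{1-\mathrm ia_n\xi}.$$

At least three of the $a_n$ are nonzero. Hence $\chi_c(\xi)=O((1+|\xi|)^{-3})$, uniformly in $c$ and locally uniformly in $a$. By Fourier inversion the densities have bounded continuous derivatives, and

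$$\varphi(c)=\frac1{2\pi}\int_{\mathbb R}\chi_c(\xi)\,\mathrm d\xi,\qquad\psi(c,d)=\frac1{2\pi}\int_{\mathbb R}\frac{-\mathrm i\xi\,\chi_c(\xi)}{1-\mathrm id\xi}\,\mathrm d\xi.$$

Joint continuity follows by dominated convergence, and symmetry is clear. The densities are positive on $\mathbb R$ because coefficients of both signs occur.

For (i), let $f$ be the density of $T_a-a_nE_n$. It is bounded and continuous, since at least two nonzero coefficients remain. Conditioning on $E_n$ and differentiating gives

$$\frac{\partial F}{\partial a_n}=-\int_0^\infty f(-a_nv)\,ve^{-v}\,\mathrm dv.$$

This equals $-\varphi(a_n)$, because $ve^{-v}$ is the density of $E_n+E$.

Part (ii) follows from

$$\frac1{1-\mathrm ic\xi}-\frac1{1-\mathrm id\xi}=\frac{(d-c)(-\mathrm i\xi)}{(1-\mathrm ic\xi)(1-\mathrm id\xi)}.$$

For (iii), integrate the identity

$$(\xi\chi_c)'=\chi_c\Big(1+\frac{\mathrm ic\xi}{1-\mathrm ic\xi}+\sum_n\frac{\mathrm ia_n\xi}{1-\mathrm ia_n\xi}\Big)$$

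over $\mathbb R$. The left side has integral zero.

Integrating $\chi_0'=\mathrm i\sum_na_n\chi_{a_n}$ gives the first identity in (iv). Taking $c=0$ in (iii) and using (ii) gives $\varphi(0)=\sum_n(\varphi(0)-\varphi(a_n))$, which is the second.

For (v), let $g$ be the density of $T_a+cE$. It is log-concave, being a convolution of log-concave densities. Partial fractions in $\chi_c$ show that $g$ is real analytic on $(-\infty,0)$ and on $(0,\infty)$. As it is positive and integrable, it is not constant on any interval. Hence there is a point $v_0$ with $g'>0$ on $(-\infty,v_0)$ and $g'<0$ on $(v_0,\infty)$.

We have $\psi(c,d)=\mathbb E\,g'(-dE')$. For $d\ne0$ this gives

$$|d|\,e^{-v_0/d}\,\psi(c,d)=\int_{\{v:\,vd<0\}}g'(v)\,e^{(v-v_0)/d}\,\mathrm dv.$$

For $v\ne v_0$, the derivative of the integrand with respect to $d$ has the sign of $g'(v)(v_0-v)$, which is positive. So the right side is strictly increasing in $d$ on each open half-line. This proves (v) when $dd'>0$.

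Two cases remain. If $d<0\le d'$, then $\psi(c,d)\ge0$ forces $v_0>0$. Thus $g'>0$ on $(-\infty,0]$, and $\psi(c,d')>0$. If $d=0<d'$, then $g'(0)\ge0$ gives $v_0\ge0$. Thus $g'>0$ on $(-\infty,0)$, and again $\psi(c,d')>0$. ∎

The next lemma solves the extremal problem with a fixed mean.

**Lemma 9.** *Let $k\le m$ be an integer, and let $0<\mu\le(k-1)/(m+1)$. Then $G(x,\mu)\le b_k(\mu)$ for every $x\in[0,1]^m$ with $\sum_ix_i=k$.*

*Proof.* Put $\eta=1-\mu$ and $\tau=k-(m+1)\mu\ge1$. The vector $(-\mu,x_1-\mu,\dots,x_m-\mu)$ lies in the compact set

$$P=\Big\{a\in[-\mu,\eta]^{m+1}:\sum_na_n=\tau\Big\},$$

which does not contain zero. Let $a$ maximise $F$ on $P$. By (2), $F(a)\ge b_k(\mu)>0$, so $a$ has a negative coordinate. Since $\tau>\eta$, it has at least two positive coordinates. Thus $a\in\mathcal A$.

Call a coordinate *free* if it lies in $(-\mu,\eta)$. If none is free, then exactly $k$ coordinates equal $\eta$, and $F(a)=b_k(\mu)$ by symmetry and (2). There cannot be exactly one free coordinate, because $\sum_n(a_n+\mu)=k$ is an integer.

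Suppose then that $a_i\le a_j$ are free, with $i\ne j$. Let $\gamma=\min_na_n<0$. We claim that

$$\psi(a_i,a_j)>0.\tag{7}$$

*Case $\gamma=-\mu$.* We can decrease $a_i$ and increase a minimal coordinate by the same small amount while staying in $P$. Maximality and Lemma 8(i) give $\varphi(\gamma)\ge\varphi(a_i)$. By (ii), $\psi(a_i,\gamma)\ge0$. As $a_j>\gamma$, part (v) gives (7).

*Case $\gamma>-\mu$.* Every coordinate is now free or equal to $\eta$, and the minimal coordinates are free. Transfers between free coordinates are possible in both directions. Hence $\varphi(a_n)=\varphi(\gamma)$ for every free $a_n$. By (ii), $\psi(\gamma,a_n)=0$ for every free $a_n\ne\gamma$.

Let $N$ coordinates equal $\gamma$, and let $N'$ equal $\eta$. The first identity in (iv), together with (ii), gives

$$\tau\varphi(\gamma)=\sum_na_n\big(\varphi(\gamma)-\varphi(a_n)\big)=N'\eta\,(\eta-\gamma)\,\psi(\gamma,\eta).$$

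Substituting this into (iii) with $c=\gamma$ yields

$$\varphi(\gamma)=(N+1)\,\gamma\,\psi(\gamma,\gamma)+\frac{\tau}{\eta-\gamma}\,\varphi(\gamma).$$

Here $\eta-\gamma<1\le\tau$, $\varphi(\gamma)>0$ and $\gamma<0$. It follows that $\psi(\gamma,\gamma)>0$. Applying (v) in each argument as needed gives (7).

Finally, obtain $a^\varepsilon$ from $a$ by subtracting $\varepsilon$ from $a_i$ and adding it to $a_j$. For all small $\varepsilon>0$ we have $a^\varepsilon\in P\cap\mathcal A$. By (i), (ii), (7) and continuity,

$$\frac{\mathrm d}{\mathrm d\varepsilon}F(a^\varepsilon)=(a_j-a_i+2\varepsilon)\,\psi_{a^\varepsilon}(a_i-\varepsilon,a_j+\varepsilon)>0.$$

This contradicts maximality. ∎

In the second extremal problem the deviation is fixed and the mean varies.

**Lemma 10.** *Let $m\ge2$ and $t\ge(2m-1)/(m+1)$. Let $k_0$ be an integer with $t\le k_0\le m$, and put $\mu_k=(k-t)/m$. If $x\in[0,1]^m$, $\mu\ge\mu_{k_0}$ and $\sum_ix_i=m\mu+t$, then*

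$$G(x,\mu)\le\max_{k_0\le k\le m}b_k(\mu_k).$$

*Proof.* Note that $t\ge1$. Set $x_0=0$ and $a_n=x_n-\mu$, so that $G(x,\mu)=F(a)$ and $a_1+\dots+a_m=t$. The feasible pairs $(x,\mu)$ form a compact set on which $a\ne0$. We may therefore assume that $(x,\mu)$ is a maximiser, and that the maximum is positive.

Then $a$ has a negative coordinate, so $\mu>0$. Since every coordinate is at most $1-\mu<t$, at least two are positive. Thus $a\in\mathcal A$.

Suppose first that $\mu=\mu_{k_0}$, so that $\sum_ix_i=k_0$. If $k_0=m$, then $x$ consists of ones and (2) applies. Otherwise

$$1+\mu\le\frac{2m-1-t}m\le t.$$

This gives $(m+1)\mu+1\le m\mu+t=k_0$, and Lemma 9 applies. In both cases $G(x,\mu)\le b_{k_0}(\mu_{k_0})$.

Suppose now that $\mu>\mu_{k_0}$. It suffices to show that $x\in\{0,1\}^m$. Indeed, $k=\sum_ix_i$ is then an integer in $(k_0,m]$, we have $\mu=\mu_k$, and (2) completes the proof.

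Assume that $0<x_i<1$ for some $i$. Replace $x_i$ by $x_i+\varepsilon$ and $\mu$ by $\mu+\varepsilon/m$. This is feasible for small $\varepsilon$ of either sign. The resulting vector $a^\varepsilon$ has $a_i^\varepsilon=a_i+(1-1/m)\varepsilon$, and $a_n^\varepsilon=a_n-\varepsilon/m$ for $n\ne i$. Lemma 8(i), (iv) and (ii) give

$$\frac{\mathrm d}{\mathrm d\varepsilon}F(a^\varepsilon)=\varphi_{a^\varepsilon}(0)-\varphi_{a^\varepsilon}(a_i^\varepsilon)=a_i^\varepsilon\,\psi_{a^\varepsilon}(0,a_i^\varepsilon).\tag{8}$$

This derivative vanishes at $\varepsilon=0$. The same argument applies to every fractional coordinate, so $\varphi(a_n)=\varphi(0)$ whenever $0<x_n<1$.

Since $1-x_n=(1-\mu)-a_n$, part (iv) gives

$$\sum_n(1-x_n)\varphi(a_n)=m(1-\mu)\varphi(0).$$

Also $\sum_n(1-x_n)=m(1-\mu)+1-t$. Therefore

$$\sum_n(1-x_n)\big(\varphi(a_n)-\varphi(0)\big)=(t-1)\varphi(0)\ge0.$$

Only the indices with $x_n=0$ contribute to the left side, and $n=0$ is one of them. Each contributes $\varphi(-\mu)-\varphi(0)=\mu\,\psi(0,-\mu)$. Hence $\psi(0,-\mu)\ge0$. As $a_i>-\mu$, part (v) gives $\psi(0,a_i)>0$.

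The vanishing of (8) at $\varepsilon=0$ now forces $a_i=0$. For small $\varepsilon>0$ we then have $a_i^\varepsilon>0$, and $\psi_{a^\varepsilon}(0,a_i^\varepsilon)>0$ by continuity. So (8) is positive for all such $\varepsilon$, which contradicts maximality. ∎

The last lemma is needed only for Theorem 4.

**Lemma 11.** *If $k$ is an integer with $2\le k<m$, then $b_k\big(\frac{k-1}{m+1}\big)\ge e^{-2}$.*

*Proof.* We use a theorem of Hoeffding [21, Theorem 4]. If $Y$ is a sum of $m$ independent Bernoulli variables with $\mathbb EY=m\mu$, and $c$ is an integer with $m\mu\le c\le m$, then $\mathbb P(Y\le c)\ge\mathbb P(\mathrm{Bin}(m,\mu)\le c)$.

Take $\mu=(k-1)/(m+1)$ and $c=k-1$. Give $k$ of the variables success probability $m\mu/k$, and give the others success probability zero. Since $m\ge k+1$,

$$b_k(\mu)\ge\Big(\frac{m\mu}k\Big)^k\ge\Big(\frac{k^2-1}{k(k+2)}\Big)^k.$$

For $k=2$ and $k=3$ the right side is $9/64$ and $512/3375$, both of which exceed $e^{-2}$. For $k\ge4$,

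$$\frac{k^2-1}{k(k+2)}=1-\frac2k+\frac3{k(k+2)}\ge1-\frac2k+\frac2{k^2}\ge e^{-2/k}.$$

Raising this to the power $k$ completes the proof. ∎
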